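\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\ba}{{\bm a}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Contiguity of Random Neural Networks to I.I.D.\ Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint law of all entries of the random feature matrix \(Y=f(WX)\), with \(n_1\) normalised Gaussian weight vectors and \(m\) normalised random samples in dimension \(n_0\). For certain activation functions \(Y\) is known to have the limiting spectrum of a matrix with i.i.d.\ entries. We prove that for Gaussian data, every even \(f\), and proportional dimensions with \(\lim n_1/n_0<1/2\), the law of \(Y\) is mutually \emph{contiguous} with that of an i.i.d.\ matrix. Hence every property which holds with high probability for the i.i.d.\ matrix also holds for the network. The likelihood ratio is asymptotically log-normal and is a function of the four-cycle correlations alone, which gives the exact limit of the total variation distance. The constant \(1/2\) is sharp: above it, for \(f(x)=|x|\), the two laws become singular once \(m/n_0\) is a large constant. We identify the activation functions for which contiguity can occur, and show that a Gaussian additive bias destroys it for all non-constant ones. With a smaller constant, the result extends to non-Gaussian data and to any fixed number of layers. No regularity of \(f\) is needed for a single layer.
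\end{abstract}

\section{Introduction}
Neural networks with random weights describe the state of a network before training, and they are among the few models of learning that can be analysed exactly in high dimension. A fully connected network maps a data matrix \(X\in\mathbb R^{n_0\times m}\), whose columns are the samples, to the features
\[
Y^{(l+1)}=f(W^{(l)}Y^{(l)}+B^{(l)})\in\mathbb R^{n_{l+1}\times m},\qquad Y^{(0)}=X,
\]
where \(W^{(l)}\) are the weights, \(B^{(l)}\) the biases, and \(f\) acts entry-wise. Even if \(X\) has independent entries, the features are dependent. A basic question is how much of this dependence can be removed by the choice of \(f\).

So far this question has mostly been studied through the spectrum. For proportional dimensions the limiting singular value distribution of one layer was found by Pennington and Worah~\cite{PW}, Louart, Liao and Couillet~\cite{LLC}, and Benigni and P\'ech\'e~\cite{BP}. For i.i.d.\ data it depends on a centred \(f\) only through \(\theta_1(f)=\E f(g)^2\) and \(\theta_2(f)=(\E gf(g))^2\), where \(g\) is standard Gaussian. When \(\theta_2(f)=0\) it is the Marchenko--Pastur law, and this persists through the layers~\cite{PW,BP}. General multilayer networks were treated in~\cite{FW,Ch}, random biases in~\cite{ALP}, and local laws have recently been obtained in~\cite{FMPW,MaM}. Piccolo and Schr\"oder~\cite{PS} explained the isospectrality by computing the cumulants of \(Y\). The leading ones are carried by cycles and are powers of \(\theta_2(f)\), so that for \(\theta_2(f)=0\) they describe \(Y\) as approximately an i.i.d.\ matrix. They also observed that with a Gaussian bias these cycle cumulants never vanish. This leaves open in what sense \(Y\) is close to an i.i.d.\ matrix, and which statistics other than spectral ones can tell the difference.

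For linear \(f\) the comparison in total variation is well understood. An \(n\times n\) Wishart matrix with \(d\) degrees of freedom is close to a Gaussian matrix only if \(d\gg n^3\)~\cite{BDER,JL}, and the critical window was computed in~\cite{RR}. The product \(WX\) requires \(n_0\gg n_1m\)~\cite{BBH}; see~\cite{GPS} for thresholded versions. In the proportional regime the pre-activations are therefore far from independent, and any closeness must be created by \(f\). For random geometric graphs, the effect of the connection kernel on the detection threshold is studied in~\cite{BB,MWX,HL}, where~\cite{BB} includes even kernels on the hypercube. Critical windows for symmetric arrays were recently obtained in~\cite{MW,LL}. To our knowledge, these results do not cover a rectangular, real-valued and noiselessly observed matrix whose three dimensions are proportional.

The paper is organised as follows. In Section~\ref{sec:main} we show that for even \(f\) the whole matrix \(Y\) is contiguous to an i.i.d.\ matrix, compute the likelihood ratio, and prove that the range of widths is optimal. We then treat general activation functions, additive bias and multiple layers. Section~\ref{sec:outline} outlines the argument, and the appendices contain the complete proofs. Matching a second moment with short cycles is the method of small subgraph conditioning~\cite{Ja}, which was applied to the symmetric perceptron in~\cite{ALS}. A single column of \(|WX|\) is an instance of phase retrieval, and \(1/2\) is the weak recovery threshold of Mondelli and Montanari~\cite{MM}. The new difficulty is that all \(m\) columns share the same unknown weights. This forces us to control exponential moments, at scale \(1/m\), of a polynomial of unbounded degree in \(W\).

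\section{Model and main results}\label{sec:main}
We call a law \(\nu\) on \(\mathbb R\) \emph{regular} if it is centred, has unit variance, is sub-Gaussian, and has a H\"older continuous distribution function. Let \(X\in\mathbb R^{n_0\times m}\) have i.i.d.\ entries with a regular law \(\nu\), and let \(W\in\mathbb R^{n_1\times n_0}\) be an independent standard Gaussian matrix. Let \(w_i\) and \(x_j\) be the rows of \(W\) and the columns of \(X\), rescaled to unit length. For a fixed Borel function \(f\) we set
\begin{equation}\label{model}
Y=f(Z),\qquad Z_{ij}=Z(W,X)_{ij}=\sqrt{n_0}\,\ip{w_i}{x_j}.
\end{equation}
The model without normalisation is treated in Corollary~\ref{cor}(ii). All limits are taken as \(n_0,n_1,m\to\infty\). The \emph{proportional regime} means that \(n_0/m\to\phi\) and \(n_0/n_1\to\psi\) with \(\phi,\psi\in(0,\infty)\).

Each \(Z_{ij}\) has the law \(\gamma_{n_0}\), where \(\gamma_d\) has density proportional to \((1-z^2/d)_+^{(d-3)/2}\). We denote by \(\sP\) the law of \(Y\) and by \(\sQ\) the product of its \(n_1m\) marginals. We write \(L\) for the density of the absolutely continuous part of \(\sP\) with respect to \(\sQ\). Two sequences of laws are \emph{mutually contiguous} if they have the same sequences of events of probability tending to one.

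The relevant integral parameters are
\[
\lambda_1(f)=\E\bigl[\E(g\mid f(g))^2\bigr],\qquad
\lambda_2(f)=\tfrac12\,\E\bigl[\E(g^2-1\mid f(g))^2\bigr].
\]
They also appear in the definition of the generative exponent~\cite{DPLB}. Even functions have \(\lambda_1=0\), and \(f(x)=c_1|x|-c_2\), the activation used in the multilayer experiments of~\cite{PS}, has \(\lambda_2=1\). If \(\lambda_2(f)>0\), let \(U_{ij}\) be \(\E(Z_{ij}^2-1\mid Y_{ij})\) rescaled to unit variance, and define the four-cycle statistic
\[
T=N^{-1/2}\sum_{i<k}\sum_{j<l}U_{ij}U_{il}U_{kj}U_{kl},\qquad N=\binom{n_1}2\binom m2 .
\]

\begin{thm}\label{thm:main}
For every regular \(\nu\) there is \(\alpha(\nu)>0\), with \(\alpha(\nu)=1/2\) for Gaussian \(\nu\), such that the following holds. Let \(f\) be even and assume that
\[
\limsup\frac{n_1}{n_0}<\alpha(\nu),\qquad \frac{n_1m}{n_0^2}\longrightarrow\tau\in[0,\infty).
\]
Then \(\sP\) and \(\sQ\) are mutually contiguous. With \(\sigma=\tau\lambda_2(f)^2\) and \(\Phi\) the standard normal distribution function,
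\[
\TV(\sP,\sQ)\longrightarrow2\Phi(\sigma/2)-1 .
\]
If \(\sigma>0\), then under \(\sQ\) the statistic \(T\) is asymptotically standard normal and
\[
\log L-\sigma T+\sigma^2/2\longrightarrow0\quad\text{in probability}.
\]
\end{thm}

In the proportional regime \(\tau=1/(\phi\psi)\). For Gaussian data the theorem thus applies to all \(\psi>2\) and all \(\phi\). The value \(2\) cannot be lowered.

\begin{thm}\label{thm:sharp}
Let \(\nu\) be Gaussian and \(f(x)=|x|\). For every \(\psi<2\) there is \(\phi_0>0\) such that \(\TV(\sP,\sQ)\to1\) in the proportional regime whenever \(\phi<\phi_0\).
\end{thm}

\begin{rmk}~
\begin{enumerate}[label=(\roman*),itemsep=0em]
\item For Gaussian data the model is symmetric under transposition, so the first condition of Theorem~\ref{thm:main} can be replaced by \(\limsup\min(n_1,m)/n_0<1/2\).
\item The distance tends to zero even in the proportional regime if \(\lambda_2(f)=0\). An example is \(f(x)=\bm 1\{a<|x|<b\}\), where \(0<a<b\) and \(ae^{-a^2/2}=be^{-b^2/2}\).
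\item Some continuity of \(\nu\) is necessary. If \(X\) has entries \(\pm1\) and \(m>n_0\), its columns satisfy a non-trivial integer relation. Then so do the entries of the first row of \(|Z|\), and this event has \(\sQ\)-probability zero.
\end{enumerate}
\end{rmk}

Contiguity turns theorems about i.i.d.\ matrices into theorems about the network. Below, \(g_{ij}\) are independent standard Gaussians.

\begin{cor}\label{cor}
Let \(f\) be even. In (i)--(iii), assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\roman*),itemsep=0em]
\item The laws of \(Y\) and \((f(g_{ij}))\) are mutually contiguous. In particular, if any sequence of statistics of \((f(g_{ij}))\) is tight, or converges in probability to a constant, then the same is true for \(Y\).
\item If \(\nu\) is Gaussian, the laws of \(f(WX/\sqrt{n_0})\) and \((f(\varrho_i\varrho_j'g_{ij}))\) are mutually contiguous, where all \(\varrho_i,\varrho'_j\) are independent with law \(\chi_{n_0}/\sqrt{n_0}\), and independent of the \(g_{ij}\).
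\item Let \(n_1=m\), \(\E f(g)=0\) and \(\E f(g)^2=1\). The empirical measure of the complex eigenvalues of \(Y/\sqrt m\) converges in probability to the circular law. If \(f(g)\) is sub-Gaussian, then \(\sqrt m\,s_{\min}(Y)\) and its inverse are tight.
\item Let \(\nu\) be Gaussian and \(\lambda_2(f)>0\), with no restriction on the ratios of the dimensions. Then \(\TV(\sP,\sQ)\) tends to \(0\) if \(n_0\gg\sqrt{n_1m}\) and to \(1\) if \(n_0\ll\sqrt{n_1m}\).
\end{enumerate}
\end{cor}

By (iv), forgetting the signs lowers the dimension needed for independence from \(n_1m\) to \(\sqrt{n_1m}\).

\subsection{Additive bias case}
We now allow an arbitrary Borel function \(f\) and a bias. Let \(\sP\) be the law of \(Y=f(Z+B)\), where \(B_{ij}=B_i\) and the \(B_i\) are independent \(\mathcal N(0,\sigma_b^2)\) variables, \(\sigma_b\ge0\). Since the bias gives each row its own marginal, we enlarge the class of comparison models. Let \(\mathcal I\) consist of all mixtures of laws under which the entries are independent, and identically distributed along each row. It contains \(\sQ\) and the law of \((f(g_{ij}+B_i))\).

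\begin{thm}\label{thm:bias}
Let \(\nu\) be Gaussian.
\begin{enumerate}[label=(\roman*),itemsep=0em]
\item If \(\sigma_b=0\) and \(\lambda_1(f)=0\), then Theorem~\ref{thm:main} holds for \(f\), even or not, with \(1/4\) in place of \(\alpha(\nu)\).
\item Suppose that \(\sigma_b=0\) and \(\lambda_1(f)>0\), or that \(\sigma_b>0\) and \(f\) is not almost everywhere constant. Then \(\inf_{\sQ'\in\mathcal I}\TV(\sP,\sQ')\to1\) throughout the proportional regime.
\end{enumerate}
\end{thm}

For \(\psi>4\) and non-constant \(f\), contiguity therefore holds if and only if \(\sigma_b=0\) and \(\lambda_1(f)=0\). The latter says that \(\theta_2(h\circ f)=0\) for every bounded \(h\). It is strictly stronger than \(\theta_2(f)=0\), as the example \(f(x)=x^3-3x\) shows.

\subsection{Multiple layers}
Let \(Y^{(0)}=X\) and \(Y^{(l+1)}=f(Z(W^{(l)},Y^{(l)}))\), with independent standard Gaussian matrices \(W^{(l)}\in\mathbb R^{n_{l+1}\times n_l}\). We fix the depth \(D\) and assume that all ratios \(n_l/m\) have limits in \((0,\infty)\).

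\begin{thm}\label{thm:deep}
Let \(f\) be even and let the law \(\nu_f\) of \(f(g)\) be regular. Assume that \(\lim n_1/n_0<\alpha(\nu)\) and that \(\lim n_{l+1}/n_l<\alpha(\nu_f)\) for \(1\le l<D\). Then the law of \(Y^{(D)}\) is mutually contiguous with \(\nu_f^{\otimes n_Dm}\). If \(\nu\) and \(\nu_f\) are Gaussian, it suffices that \(\lim\min(n_{l+1},m)/n_l<1/2\) for \(0\le l<D\).
\end{thm}

The first statement covers the standardised activation \(c_1|x|-c_2\). The second covers \(f(x)=\Phi^{-1}(2\Phi(|x|)-1)\), with any value at zero. For this activation, a network of constant width \(n\ge(2+\epsilon)m\) preserves the entire law of its Gaussian input up to contiguity.

\section{Outline of proof of Theorems~\ref{thm:main} and~\ref{thm:bias}(i)}\label{sec:outline}
From now on we write
\[
d=n_0,\qquad n=n_1,\qquad \mu=n/d^2,
\]
so that \(m\mu\to\tau\). Constants do not depend on the dimensions, and all statements are for large \(d\). We condition every column \(\xi\) of \(X\) on \(d/2\le|\xi|^2\le2d\), and call \(\pi\) the resulting law of \(x_j\). This does not change \(\sQ\), and it changes \(\sP\) by \(O(me^{-cd})=o(1)\) in total variation.

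Given \(W\), the columns \(y_j\) of \(Y\) are i.i.d. Let \(\ell_W\) be their density with respect to the law of a column under \(\sQ\). Its existence is shown in Appendix~\ref{app:exp}. Then \(L=\E_W\prod_j\ell_W(y_j)\). For a set \(\cG\) of weight matrices let \(L_\cG=\E_W\bm 1_{W\in\cG}\prod_j\ell_W(y_j)\). With an independent copy \(W'\) of \(W\) and the notation \(\E_\cG[\,\cdot\,]=\E[\,\cdot\,\bm 1_{W\in\cG}\bm 1_{W'\in\cG}]\), we have
\begin{equation}\label{second}
\E_\sQ L_\cG^2=\E_\cG(1+R)^m\le\E_\cG e^{mR},\qquad R=\ip{\ell_W}{\ell_{W'}}-1\ge-1 .
\end{equation}
The proof rests on two statements about the overlap \(R\).

\begin{prop}[Typical overlap]\label{prop:clt}
The variable \(R/\mu\) converges in law to \(\mathcal N(0,2\lambda_2(f)^4)\).
\end{prop}

\begin{prop}[Exponential moments]\label{prop:exp}
For all \(K,\eta>0\) there are sets \(\cG\) with \(\PP(W\in\cG)\ge1-\eta\) and \(\E_\cG e^{K|R|/\mu}=O(1)\).
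\end{prop}

Together they bound~\eqref{second} by \(e^{\sigma^2}+o(1)\). Disjoint unions of four-cycles already account for this second moment, and that identifies \(L\).

For Proposition~\ref{prop:exp} we expand \(\ell_W\) in the orthonormal polynomials \(q_a\) of \(\gamma_d\). It turns out that only products of \(q_2\) matter. For \(S\subset\{1,\dots,n\}\) put
\[
c_S=\E_{x\sim\pi}\prod_{i\in S}q_2(\sqrt d\ip{w_i}x),\qquad R_s=\sum_{|S|=s}c_Sc_S',
\]
where a prime refers to \(W'\). Bounded and large orders \(s\) need different arguments.

\begin{lem}[Bounded order]\label{lem:low}
For fixed \(s\ge2\) and \(K,\eta>0\) there are sets \(\cG\) with \(\PP(W\in\cG)\ge1-\eta\) and \(\E_\cG e^{K|R_s|/\mu}=O(1)\).
\end{lem}

\begin{lem}[Arbitrary order]\label{lem:high}
There is \(C=C(\nu)\) such that for all \(s\ge1\), all even \(p\ge2\) with \(sp\le d\), and all real numbers \(t_S\),
\[
\Bigl\|\sum_{|S|=s}t_Sc_S\Bigr\|_{L^p(W)}\le\Bigl(\frac{Csp}d\Bigr)^{s/2}\Bigl(\sum_{|S|=s}t_S^2\Bigr)^{1/2}.
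\]
\end{lem}

The polynomial in Lemma~\ref{lem:high} has degree \(2s\), so hypercontractivity would give a growth \(p^s\). The improvement to \(p^{s/2}\) is what allows us to take \(p\) of order \(d\). Both lemmas are proved in Appendix~\ref{app:conc}.

\section{Conclusion}
For Gaussian data, an even activation function and a layer of less than half the input width, the dependence among the features reduces asymptotically to a single Gaussian statistic, the four-cycle count. All high-probability properties of i.i.d.\ matrices then carry over to the network. A Gaussian bias rules this out for every non-constant activation. We have not determined the full phase boundary for \(f(x)=|x|\) in the region \(\phi,\psi\le2\), nor the best constants for non-Gaussian data. Our proof uses Gaussian weights and a fixed depth. The test behind Theorem~\ref{thm:sharp} takes exponential time, and we do not know whether an efficient one exists.

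\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:bias}(i)}

\subsection{Preliminaries}
Let \(P_a(t)=q_a(\sqrt d\,t)/q_a(\sqrt d)\). It has the parity of \(a\), and
\[
q_1(z)=z,\qquad q_2(z)=\sqrt{\tfrac{d+2}{2(d-1)}}\,(z^2-1),\qquad P_2(t)=\frac{dt^2-1}{d-1}.
\]
We use the formulas of Funk--Hecke and Laplace~\cite[Chapter~2]{AH}. If \(w\) is uniform on \(S^{d-1}\), \(x,x'\) are unit vectors, and \(\omega\) is a coordinate of a uniform point of \(S^{d-2}\), then
\begin{equation}\label{FH}
\E_w\,q_a(\sqrt d\ip wx)\,q_{a'}(\sqrt d\ip w{x'})=\delta_{aa'}P_a(\ip x{x'}),\qquad
P_a(t)=\E_\omega\bigl(t+\mathrm i\sqrt{1-t^2}\,\omega\bigr)^a .
\end{equation}
Beckner's hypercontractivity of the Poisson semigroup~\cite{Be} tensorises. It shows that a polynomial \(F\) of total degree at most \(k\) in independent uniform unit vectors satisfies
\begin{equation}\label{hyper}
\|F\|_p\le(p-1)^{k/2}\|F\|_2\quad(p\ge2),\qquad\text{and hence}\quad\|F\|_2\le C_k\|F\|_1 .
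\end{equation}

Let \(x_1,x_2,\dots\) be independent with law \(\pi\), and put
\[
\rho=\ip{x_1}{x_2},\qquad\varepsilon=(\rho^2+1/d)^{1/2}.
\]
Let \(\mathcal K\) be the operator on \(L^2(\pi)\) with kernel \(P_2(\ip x{x'})\). Let \(\Pi\) be the orthogonal projection of \(L^2(\gamma_d)\) onto the functions of \(f(z)\), and set \(\lambda=\|\Pi q_2\|^2\). The next two lemmas are proved in Appendix~\ref{app:aux}. The first one defines \(\alpha(\nu)\).

\begin{lem}\label{lem:data}
Let \(\nu\) be regular.
\begin{enumerate}[label=(\alph*),itemsep=0em]
\item \(\E\varepsilon^k\le C_kd^{-k/2}\) for every \(k\), and \(d^2\,\E P_2(\rho)^2\to2\).
\item \(\|\mathcal K\|\le Cd^{-2}\).
\item There is \(\alpha(\nu)\in(0,1/2]\), equal to \(1/2\) for Gaussian \(\nu\), such that \(\E(1-\rho^2)^{-\alpha d}=O(1)\) for all \(\alpha<\alpha(\nu)\).
\item The matrix \(\Delta=(\ip{x_a}{x_{a'}}-\delta_{aa'})_{a,a'\le p}\) satisfies \(\E\|\Delta\|^k\le(Ck/d)^{k/2}\) for \(p\le k\le d\).
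\end{enumerate}
\end{lem}

\begin{lem}\label{lem:marg}
We have \(\lambda\to\lambda_2(f)\). If \(\lambda_1(f)=0\), then \(\|\Pi q_1\|^2\le C_0/d\). If \(k=O(d^2)\), then \(\gamma_d^{\otimes k}\) and \(\mathcal N(0,1)^{\otimes k}\) are mutually contiguous.
\end{lem}

To treat both theorems together, we bound \(\Pi\) by a diagonal operator \(\mathcal B\), with \(\mathcal Bq_a=b_aq_a\) and \(b_0=1\).
\begin{itemize}[itemsep=0em]
\item[(E)] In Theorem~\ref{thm:main}, take \(b_a=1\) for even \(a\), \(b_a=0\) for odd \(a\), and \(\kappa=1\).
\item[(N)] In Theorem~\ref{thm:bias}(i), take \(b_1=4C_0/d\), \(b_a=4/3\) for \(a\ge2\), and \(\kappa=2\).
\end{itemize}
In both cases \(0\le\Pi\le\mathcal B\). In case (N) this follows from \(\Pi1=1\), Lemma~\ref{lem:marg}, and \(\|u+v\|^2\le4\|u\|^2+\frac43\|v\|^2\). We write \(b=b_2\le\kappa\), and fix \(\alpha\) with \(\limsup\kappa n/d<\alpha<\alpha(\nu)\).

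Let \(\zeta\in[0,1]\) be given by \(1-\zeta^2=(1-\rho^2)(1-\omega^2)\). Then \(\zeta^2\le\rho^2+\omega^2\), and \(|P_a(\rho)|\le\E_\omega\zeta^a\) by~\eqref{FH}. Since \(\omega^2\) has law \(\mathrm{Beta}(\frac12,\frac{d-2}2)\), we obtain for fixed \(k\)
\begin{equation}\label{tails}
\sup_{a\ge k}|P_a(\rho)|\le C_k\varepsilon^k,\qquad\sum_{a\ge k}|P_a(\rho)|\le\frac{C_k\varepsilon^k}{1-\rho^2}.
\end{equation}
Moreover \(\sum_{a\ne1}b_a\zeta^a\le(1-\zeta^2)^{-\kappa}\). This is an equality in case (E), and in case (N) it follows from \(\frac43(1+\zeta)\le2+\zeta^2\le1+(1-\zeta^2)^{-1}\). Therefore
\[
\Sigma:=\sum_{a\ge0}b_a|P_a(\rho)|\le(1+C/d)(1-\rho^2)^{-\kappa}.
\]
H\"older's inequality and Lemma~\ref{lem:data}(a),(c) now give, for every fixed \(k\ge0\),
\begin{equation}\label{master}
\E\bigl[\varepsilon^k\,\Sigma^n(1-\rho^2)^{-2}\bigr]\le C_kd^{-k/2}.
\end{equation}

\subsection{Expansion of the one-column density}\label{app:exp}
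For \(\ba\in\mathbb N_0^n\) let \(q_\ba(z)=\prod_iq_{a_i}(z_i)\) and \(b_\ba=\prod_ib_{a_i}\). Let \(z(x)=(\sqrt d\ip{w_i}x)_{i\le n}\) and \(c_\ba=\E_{x\sim\pi}q_\ba(z(x))\). The coefficient \(c_S\) corresponds to \(\ba=2\cdot\bm 1_S\). By~\eqref{FH} the \(c_\ba\) are orthogonal in \(L^2(W)\), and
\[
v_\ba:=\E c_\ba^2=\E\prod_iP_{a_i}(\rho).
\]

Put \(\Lambda_W=\sum_{b_\ba>0}c_\ba q_\ba\). Almost surely this series converges in \(L^2(\gamma_d^{\otimes n})\), because \(\sum b_\ba v_\ba\le\E\Sigma^n<\infty\) and the non-zero \(b_\ba\) are bounded below for fixed \(d,n\). A measure on a cube is determined by its integrals of polynomials. So in case (N), \(\Lambda_W\) is the density of \(z(x)\). In case (E) it is the density of \(z(x)\) after multiplying the coordinates by independent random signs. Viewing functions of \(f(z)\) as functions of \(z\), in both cases
\[
\ell_W=\Pi^{\otimes n}\Lambda_W .
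\]

Let \(\mathcal R\) be the set of all \(\ba\ne0\) which are not of the form \(2\cdot\bm 1_S\) with \(|S|\ge2\). Let \(\mathcal R^+\) be the set of all \(\ba\neq0\) which are not of this form with \(|S|=2\).

\begin{lem}\label{lem:coef}
With \(\beta=\alpha d/n\) we have
\[
\sum_{\ba\in\mathcal R}b_\ba v_\ba=O(\mu),\qquad
\sum_S\beta^{|S|}\E c_S^2=O(1),\qquad
\sum_{\ba\in\mathcal R^+}(b_\ba v_\ba)^2=o(\mu^2).
\]
\end{lem}

\begin{proof}
The indices \(2\cdot\bm 1_{\{i\}}\) contribute \(nb\,\E P_2(\rho)\le nb\|\mathcal K\|=O(\mu)\) to the first sum. The others contribute \(\E[(A+E)^n-A^n]\), where \(A=1+bP_2(\rho)\) and \(E=\sum_{a\ne0,2}b_aP_a(\rho)\). Taylor's formula gives
\[
|(A+E)^n-A^n-nA^{n-1}E|\le n^2E^2\Sigma^n .
\]
By~\eqref{tails}, the even part of \(E\) is \(O(\varepsilon^4/(1-\rho^2))\) and the odd part is \(O(\varepsilon^3/(1-\rho^2))\). The odd part does not contribute to \(\E A^{n-1}E\): it vanishes in case (E), and \(\rho\) is symmetric in case (N). So~\eqref{master} bounds the contribution by \(C(nd^{-2}+n^2d^{-3})=O(\mu)\).

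The second sum equals \(\E(1+\beta P_2(\rho))^n\). As \(0\le1+\beta P_2(\rho)\le e^{\beta\rho^2}\), it is at most \(\E(1-\rho^2)^{-\alpha d}\).

For the third sum, note that \(b_a|P_a(\rho)|\le\min(C\varepsilon^2,\Sigma)\) for all \(a\ge1\). By~\eqref{master}, \(b_\ba v_\ba\) is \(O(d^{-2})\) if \(\ba\) has at least two non-zero entries, and \(O(d^{-3})\) if it has at least three. If \(\ba\) has one non-zero entry, then \(b_\ba v_\ba=O(\mu/n)=O(d^{-2})\) by the first bound and permutation symmetry. Hence \(\mathcal R\) contributes \(O(\mu d^{-2})=O(\mu^2/n)\). Finally, \(\sum_{|S|\ge3}b^{|S|}\E c_S^2\le Cn^3\E[\varepsilon^6\Sigma^n]\le Cn^3d^{-3}\). So \(\mathcal R^+\setminus\mathcal R\) contributes \(O(n^3d^{-6})=o(\mu^2)\).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:clt}}
Write \(\ell_W-1=\varphi+\varphi_+\), where \(\varphi\) collects the indices \(2\cdot\bm 1_S\) with \(|S|=2\) and \(\varphi_+\) those in \(\mathcal R^+\). Then \(\ip\varphi{\varphi'}=\lambda^2R_2\).

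For independent random elements \(\xi,\xi'\) of a Hilbert space we have \(\E\ip\xi{\xi'}^2\le\|\E\,\xi\otimes\xi\|_\HS\|\E\,\xi'\otimes\xi'\|_\HS\). Here \(\|\E\,\varphi\otimes\varphi\|_\HS\le n\,\E P_2(\rho)^2=O(\mu)\). Let \(V\) be the diagonal operator with entries \(v_\ba\) for \(\ba\in\mathcal R^+\) with \(b_\ba>0\), and zero otherwise. By Lemma~\ref{lem:coef},
\[
\|\E\,\varphi_+\otimes\varphi_+\|_\HS=\|V^{1/2}\Pi^{\otimes n}V^{1/2}\|_\HS\le\|V^{1/2}\mathcal B^{\otimes n}V^{1/2}\|_\HS=o(\mu).
\]
Hence \(\|R-\lambda^2R_2\|_2=o(\mu)\).

Now \(R_2=\sum_{i<k}H_{ik}\), with \(H_{ik}=c_{\{i,k\}}c'_{\{i,k\}}\), is a degenerate U-statistic in the i.i.d.\ pairs \((w_i,w_i')\). By Hall's theorem~\cite[Theorem~1]{Ha}, it is asymptotically centred normal with variance \(n^2\E H_{12}^2/2\), provided that
\[
\E[H_{12}H_{23}H_{34}H_{41}]+n^{-1}\E H_{12}^4=o\bigl((\E H_{12}^2)^2\bigr).
\]
We have \(\E H_{12}^2=(\E P_2(\rho)^2)^2\sim4d^{-4}\), and \(\E H_{12}^4=O(d^{-8})\) by~\eqref{hyper}. Let \(\mathcal A\) be the operator with kernel \(q_2(\sqrt d\ip wx)\). Then \(c_{\{1,2\}}\) is the kernel of \(\mathcal A\mathcal A^*\), while \(\mathcal K=\mathcal A^*\mathcal A\). Thus
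\[
\E[H_{12}H_{23}H_{34}H_{41}]=(\Tr\mathcal K^4)^2\le(\|\mathcal K\|^2\|\mathcal K\|_\HS^2)^2=O(d^{-12}).
\]
So \(R_2/\mu\) converges in law to \(\mathcal N(0,2)\). Since \(\lambda\to\lambda_2(f)\), the proposition follows.\qed

\subsection{Proof of Proposition~\ref{prop:exp}}
By Lemma~\ref{lem:coef} and Markov's inequality there is \(M\ge1\) such that the set
\[
\cG_0=\Bigl\{\sum_{\ba\in\mathcal R}b_\ba c_\ba^2\le M\mu,\quad\sum_S\beta^{|S|}c_S^2\le M\Bigr\}
\]
has probability at least \(1-\eta/2\). Let \(\cG\subset\cG_0\).

\emph{Reduction to the \(R_s\).} Put \(\tilde R=\sum_{\ba\ne0}b_\ba c_\ba c_\ba'\). For fixed \(d\), the norm \(\|\Lambda_W\|\) is bounded on \(\cG_0\), because \(b\le\beta\). So \(\Psi_p=\E[\bm 1_{W\in\cG}(\Lambda_W-1)^{\otimes p}]\) is well defined, and
\[
\E_\cG R^p=\ip{\Psi_p}{\Pi^{\otimes np}\Psi_p}\le\ip{\Psi_p}{\mathcal B^{\otimes np}\Psi_p}=\E_\cG\tilde R^p .
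\]
Summing over even \(p\) gives \(\E_\cG e^{K|R|/\mu}\le2\,\E_\cG e^{K|\tilde R|/\mu}\). For \(W,W'\in\cG_0\), the Cauchy--Schwarz inequality gives \(|\tilde R|\le M\mu+\sum_{s\ge2}b^s|R_s|\). Since \(\sum_{s\ge2}s^{-2}<1\), convexity yields
\begin{equation}\label{reduce}
\E_\cG e^{K|R|/\mu}\le2e^{KM}\Bigl(1+\max_{2\le s\le n}\E_\cG e^{K_sb^s|R_s|}\Bigr),\qquad K_s=Ks^2/\mu .
\end{equation}

\emph{Large orders.} Let \(\vartheta=b/\beta\). Then \(\vartheta\le\vartheta_0\) for a constant \(\vartheta_0<1\), and \(\mu=\alpha\vartheta/(bd)\). For \(W,W'\in\cG_0\) we have \(b^s|R_s|\le M\vartheta^s\). Fix \(W'\in\cG_0\). Lemma~\ref{lem:high} gives a constant \(C_1\ge M\) such that
\[
\|b^sR_s\|_{L^p(W)}\le(C_1sp\vartheta/d)^{s/2}\qquad(p\text{ even},\ sp\le d).
\]
For \(0<t\le M\vartheta^s\) put \(p_*=dt^{2/s}/(e^2C_1s\vartheta)\), and note that \(sp_*\le d\). Markov's inequality with the largest even \(p\le p_*\) gives
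\[
\PP_W(b^s|R_s|>t)\le e^{2-p_*},
\]
which is also trivially true if \(p_*<2\). In the same range of \(t\),
\[
\frac{p_*}{K_st}=\frac{\alpha\,t^{2/s-1}}{e^2C_1bKs^3}\ge\frac{\alpha\,\vartheta_0^{-(s-2)}}{e^2C_1bKMs^3}.
\]
The right-hand side is at least \(2\) for all \(s\) larger than a constant \(s_0\). For these \(s\),
\[
\E_{\cG_0}e^{K_sb^s|R_s|}\le1+\int_0^{M\vartheta^s}K_se^{K_st}e^{2-2K_st}\,\mathrm dt\le1+e^2 .
\]

\emph{Bounded orders.} For \(2\le s\le s_0\) we apply Lemma~\ref{lem:low} with the parameters \(Ks^2b^s\) and \(\eta/(2s_0)\). Let \(\cG\) be the intersection of the resulting sets with \(\cG_0\). Then~\eqref{reduce} is bounded.\qed

\subsection{Derivation of the likelihood ratio}
Fix \(\eta>0\) and take \(\cG\) from Proposition~\ref{prop:exp} with \(K>2\tau\). Then \(e^{mR}\bm 1_{W,W'\in\cG}\) is bounded in \(L^2\), and \(mR\) converges in law to \(\mathcal N(0,2\sigma^2)\). By~\eqref{second}, with norms taken under \(\sQ\),
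\begin{equation}\label{L2}
\|L-L_\cG\|_1\le\eta,\qquad\limsup\|L_\cG\|_2^2\le e^{\sigma^2}.
\end{equation}
If \(\sigma=0\), this gives \(\limsup\|L_\cG-1\|_2^2\le2\eta\). Letting \(\eta\to0\) shows that \(\TV(\sP,\sQ)\to0\). From now on let \(\sigma>0\).

For a four-cycle \(C\) of the complete bipartite graph on the rows and columns, let \(U_C\) be the product of the \(U_{ij}\) over its edges. Let \(T_0=1\) and
\[
T_p=N^{-p/2}\sum U_{C_1}\cdots U_{C_p},
\]
where the sum runs over the \((1+o(1))N^p\) ordered tuples of vertex-disjoint four-cycles. Thus \(T_1=T\).

\emph{Step 1: the \(T_p\) under \(\sQ\).} The \(U_{ij}\) are independent and standardised, and each of their moments is bounded by Jensen's inequality. A product of \(r\) cycles has non-zero mean only if each edge is used at least twice. In that case each vertex lies on at least two cycles, so at most \(r\) rows and \(r\) columns occur. As \(N^{r/2}\asymp(nm)^r\), only configurations with exactly \(r\) of each contribute in the limit. In these, each vertex lies on exactly two cycles, and the two cycles share both edges at that vertex. Hence the cycles coincide in pairs, and different pairs are vertex-disjoint.

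A mixed moment of the \(T_p\) therefore converges to the number of pairings with no pair inside a single factor. By Wick's formula this is the corresponding mixed moment of the monic Hermite polynomials \(\mathrm{He}_p(g)\). Consequently
\begin{equation}\label{herm}
T\Rightarrow\mathcal N(0,1),\qquad\|T_p-\mathrm{He}_p(T)\|_2\to0,\qquad\E_\sQ T_pT_{p'}\to p!\,\delta_{pp'}.
\end{equation}

\emph{Step 2: the \(T_p\) under \(\sP\).} We have \(U_{ij}=u(Z_{ij})\) with \(u=\Pi q_2/\sqrt\lambda=\sum_au_aq_a\). Here \(\sum u_a^2=1\), \(u_0=0\), \(u_1^2\le\|\Pi q_1\|^2\le C_0/d\) and \(u_2^2=\lambda\). By~\eqref{tails},
\[
\sum_au_a^2P_a(\rho)=\lambda P_2(\rho)+O(\varepsilon^3).
\]
Let \(t_{ik}=\E[U_{i1}U_{k1}\mid W]\). By~\eqref{FH}, \(\E t_{12}^2=\E(\sum_au_a^2P_a(\rho))^2\) and \(\E t_{12}c_{\{1,2\}}=\lambda\,\E P_2(\rho)^2\). Therefore \(\|t_{12}-\lambda c_{\{1,2\}}\|_2=o(1/d)\). Since \(\sqrt N\sim\tau d^2/2\), it follows from~\eqref{hyper} and Lemma~\ref{lem:data}(a) that the variables \(\sqrt Nt_{12}^2\) are uniformly integrable, with mean tending to \(\sigma\).

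Up to a deterministic factor \(1+o(1)\), the variable \(\E[T_p\mid W]\) is an average of products of \(p\) independent copies of \(\sqrt Nt_{12}^2\). So it is uniformly integrable, with mean tending to \(\sigma^p\). As \(\E_\sQ L_\cG T_p=\E[\bm 1_{W\in\cG}\E[T_p\mid W]]\), we conclude that
\begin{equation}\label{means}
\lim_{\eta\to0}\limsup_{d\to\infty}|\E_\sQ L_\cG T_p-\sigma^p|=0 .
\end{equation}

\emph{Step 3: conclusion.} Let \(S_k=\sum_{p\le k}\sigma^pT_p/p!\). We expand \(\|L_\cG-S_k\|_2^2\), insert~\eqref{L2}--\eqref{means}, and let \(\eta\to0\). This gives
\[
\limsup_{d\to\infty}\|L-S_k\|_1^2\le e^{\sigma^2}-\sum_{p\le k}\frac{\sigma^{2p}}{p!},
\]
which tends to zero as \(k\to\infty\). The series \(\sum_p\sigma^p\mathrm{He}_p(t)/p!\) converges locally uniformly to \(e^{\sigma t-\sigma^2/2}\). By~\eqref{herm}, \(L-e^{\sigma T-\sigma^2/2}\to0\) in \(\sQ\)-probability.

The limit law of \(L\) is thus strictly positive and has mean one, so Le Cam's first lemma gives mutual contiguity. Finally,
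\[
\TV(\sP,\sQ)=\E_\sQ(1-L)_+\longrightarrow\E(1-e^{\sigma g-\sigma^2/2})_+=2\Phi(\sigma/2)-1 .
\]
This proves Theorems~\ref{thm:main} and~\ref{thm:bias}(i).\qed

\section{Proof of Theorems~\ref{thm:sharp} and~\ref{thm:bias}(ii)}

\subsection{Proof of Theorem~\ref{thm:sharp}}
We use the real case of the spectral upper bound of Mondelli and Montanari~\cite[Section~3]{MM}. Let \(x\) be uniform on \(S^{d-1}\), and let \(a_1,\dots,a_{n'}\) be independent standard Gaussian vectors with \(n'/d\to\delta\). Let the \(y_i\) be drawn independently from a fixed conditional density given \(G_i=\ip{a_i}x\). If
\[
\delta\,\E\bigl[\E(G_1^2-1\mid y_1)^2\bigr]>1,
\]
then there are \(c_0>0\) and a unit vector \(\hat x\), a function of \((a_i,y_i)_{i\le n'}\), such that \(|\ip{\hat x}x|\ge c_0\) with probability tending to one.

Choose \(\delta\in(1/2,1/\psi)\) and \(\eta\in(0,1)\) with \(2\eta^4\delta>1\), and let \(n'=\lfloor\delta d\rfloor\). The result applies to the channel \(y=|\eta G+\sqrt{1-\eta^2}\,g|\), for which \(\E(G^2-1\mid y)=\eta^2(y^2-1)\). We construct a randomised test. It guesses the weights, estimates each sample from the first \(n'\) rows, and checks the guess on the other rows.

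Multiply the rows of \(Y\) by independent variables \(\varrho_i\sim\chi_d/\sqrt d\), and call the result \(\tilde Y\). Under \(\sP\) it has the law of \((|\ip{W_i}{x_j}|)\), where \(W_i\) are the unnormalised rows of \(W\). For a matrix \(A\in\mathbb R^{n\times d}\) with rows \(a_i\), let \(\hat x_j\) be the estimator computed from \((a_i,\tilde Y_{ij})_{i\le n'}\). With \(h(t)=\cos t-e^{-1/2}\), put
\[
S(A)=\frac1{(n-n')m}\sum_{i>n'}\sum_{j\le m}h(\tilde Y_{ij})\,h(\ip{a_i}{\hat x_j}).
\]

\emph{A good guess.} Under \(\sP\), suppose that given \((W,X)\) the entries of \(A\) are independent \(\mathcal N(\eta W_{ik},1-\eta^2)\). Then \(W=\eta A+\sqrt{1-\eta^2}A'\) with independent standard Gaussian matrices \(A,A'\), so each column follows the channel above. By Markov's inequality, with probability \(1-o(1)\) at least half of the indices \(j\) satisfy \(|\ip{\hat x_j}{x_j}|\ge c_0\).

Condition on \(X\) and on the first \(n'\) rows of \(W\) and \(A\). The other rows are independent, and \((\ip{W_i}{x_j},\ip{a_i}{\hat x_j})\) is a standard Gaussian pair with correlation \(t_j=\eta\ip{x_j}{\hat x_j}\). The corresponding summand is bounded and has mean \(e^{-1}(\cosh t_j-1)\ge t_j^2/(2e)\). Chebyshev's inequality gives \(S(A)\ge c_1\) with probability \(1-o(1)\), where \(c_1>0\) depends only on \(\psi\).

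\emph{A list containing a good guess.} The conditional density of this \(A\) with respect to the standard Gaussian law is at most \((1-\eta^2)^{-nd/2}e^{\|W\|_\HS^2/2}\). With probability \(1-o(1)\) this is at most \(e^{C_2nd}\), where \(C_2\) depends only on \(\psi\). Let \(A_1,A_2,\dots\) be independent standard Gaussian matrices, independent of all else. Rejection sampling selects from this list a matrix with exactly the required conditional law, and with probability \(1-o(1)\) its index is at most \(J=e^{(C_2+1)nd}\). Hence the event \(\{\max_{k\le J}S(A_k)\ge c_1\}\) has probability \(1-o(1)\) under \(\sP\).

\emph{The test under \(\sQ\).} Condition on the list, the \(\varrho_i\) and the first \(n'\) rows. With probability \(1-o(1)\) we have \(\max_i|\varrho_i-1|\le d^{-1/4}\). The summands of \(S(A_k)\) are then independent and bounded, with means uniformly \(o(1)\). By Hoeffding's inequality and a union bound, the same event has probability at most \(o(1)+Je^{-c_2(n-n')m}\), where \(c_2>0\) depends only on \(\psi\). Since \((n-n')/n\to1-\delta\psi>0\), this tends to zero if \(\phi\) is small enough.\qed

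\subsection{Proof of Theorem~\ref{thm:bias}(ii)}
There is a function \(H=h\circ f\) with \(|h|\le1\) such that
\begin{equation}\label{nondeg}
\E_{B_1}\bigl(\E_g\,gH(g+B_1)\bigr)^2>0 .
\end{equation}
If \(\sigma_b=0\), take the sign of \(\E(g\mid f(g))\). If \(\sigma_b>0\), take any \(h\) for which \(H\) is not almost everywhere constant. Then \(t\mapsto\E H(g+t)\) is smooth and non-constant, and its derivative is \(\E gH(g+t)\). This is the mechanism observed in~\cite{PS}.

For \(j\le m/2\) put \(F_{ij}=h(Y_{i,2j})-h(Y_{i,2j-1})\), and let \(S=\sum_CF_C\) be the sum of the products of \(F\) over all four-cycles. Under any product law in \(\mathcal I\), the \(F_{ij}\) are independent, centred and bounded. Hence \(\E_{\sQ'}S^2\le Cd^4\) uniformly over \(\sQ'\in\mathcal I\).

Under \(\sP\), \(F_{ij}\) is a bounded kernel \(F\) evaluated at the independent vertex variables \((w_i,B_i)\) and \((x_{2j-1},x_{2j})\). We also regard \(F\) as an integral operator. Let \(H_a(t)=\int H(z+t)q_a(z)\,\mathrm d\gamma_d(z)\). By~\eqref{FH}, \(FF^*\) has kernel
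\[
2\sum_{a\ge1}H_a(B)H_a(B')P_a(\ip w{w'}).
\]
The kernel \(P_a\) is \(N_a^{-1}\) times the projection onto the spherical harmonics of degree \(a\), whose dimension satisfies \(N_a\ge N_1=d\). So \(FF^*\) has eigenvalues \(2\E H_a(B_1)^2/N_a\) with multiplicity \(N_a\). Moreover \(\E H_1(B_1)^2\) converges to~\eqref{nondeg}, by~\eqref{ratio} below. It follows that
\[
\|F\|^2\le2/d,\qquad\E F_C=\Tr(FF^*)^2\asymp1/d,\qquad\E_\sP S\asymp d^3 .
\]

Two cycles are independent given their common vertices. Given one vertex \(v\), the conditional mean of \(F_C\) lies between \(0\) and \(\|F\|^2\|F(v,\cdot)\|_2^2=O(1/d)\). Given three vertices, it is a bounded multiple of the kernel of \(FF^*\) or \(F^*F\), so its second moment is \(O(1/d)\). By Jensen's inequality the last bound also holds given two vertices. Summing over pairs of cycles according to the number of common vertices gives
\[
\operatorname{Var}_\sP S\le C(d^7d^{-2}+d^6d^{-1}+d^5d^{-1}+d^4)=O(d^5).
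\]
By Chebyshev's inequality, the event \(\{S>\E_\sP S/2\}\) separates \(\sP\) from all of \(\mathcal I\).\qed

\section{Proofs of auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:data}]
Write \(x=\xi/|\xi|\), and recall that \(d/2\le|\xi|^2\le2d\).

(a) For every unit vector \(v\) we have \(\PP(|\ip xv|>t)\le Ce^{-cdt^2}\), which gives the moment bound. By the central limit theorem \(\sqrt d\rho\) is asymptotically standard normal. Hence \(d^2\E P_2(\rho)^2\to\E(g^2-1)^2=2\).

(b) With \(M_x=xx^*-I/d\) we have \(P_2(\ip x{x'})=\frac d{d-1}\Tr M_xM_{x'}\). So \(\|\mathcal K\|=\frac d{d-1}\sup_A\E\ip x{Ax}^2\), where the supremum is over traceless symmetric \(A\) with \(\|A\|_\HS=1\). For such \(A\), expanding the square gives \(\E\ip\xi{A\xi}^2\le C\) before conditioning, and hence after it.

(c) For Gaussian \(\nu\), the density of \(\rho\) is proportional to \((1-\rho^2)^{(d-3)/2}\). The expectation is then a ratio of Beta functions, which tends to \((1-2\alpha)^{-1/2}\).

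In general, let \(\theta\) be the H\"older exponent of the distribution function. Then \(\sup_t\int e^{-(y-t)^2/\delta^2}\mathrm d\nu(y)\le C\delta^\theta\). By the exponential Markov inequality, \(\PP(|\xi-v|\le\delta\sqrt d)\le(C\delta^\theta)^d\) for every \(v\). If \(1-\rho^2\le\delta^2\), then \(\xi\) lies within \(3\delta\sqrt d\) of one of \(C/\delta\) points on the line spanned by \(x_2\). So there is a constant \(\delta_0\) with \(\PP(1-\rho^2\le\delta^2)\le\delta^{\theta d/2}\) for all \(\delta\le\delta_0\). The event \(\{1-\rho^2\le\delta_0^2\}\) thus contributes \(O(1)\) if \(\alpha<\theta/4\). On its complement \((1-\rho^2)^{-\alpha d}\le e^{\alpha d\rho^2/\delta_0^2}\), whose mean is bounded for small \(\alpha\) by the tail bound in (a).

(d) Multiplying the \(x_a\) by random signs does not change \(\|\Delta\|\). We may therefore assume that \(\E e^{\ip v{x_a}}\le e^{C|v|^2/d}\) for all \(v\). Let \(y\in\mathbb R^p\) be a unit vector. Then \(\ip y{\Delta y}\) is the average over all subsets \(I\) of \(4\ip{\sum_{a\in I}y_ax_a}{\sum_{a\notin I}y_ax_a}\). The two sums are independent and obey the same Laplace bound. Applying that bound to each of them in turn, with a standard Gaussian vector \(G\in\mathbb R^d\) to linearise the square, gives
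\[
\E e^{t\ip y{\Delta y}}\le\E e^{Ct^2|G|^2/d^2}\le e^{C't^2/d}\qquad(|t|\le cd).
\]
A \(1/4\)-net of the unit sphere then gives \(\PP(\|\Delta\|>t)\le2\cdot9^pe^{-cd\min(t,t^2)}\). Integrating this bound proves (d).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:marg}]
Let \(r\) be the density of \(\gamma_d\) with respect to \(\mathcal N(0,1)\). By Stirling's formula, \(r(z)=(1+O(1/d))e^{z^2/2}(1-z^2/d)_+^{(d-3)/2}\). Hence
\begin{equation}\label{ratio}
r(z)\le C,\qquad|r(z)-1|\le C(1+z^4)/d\qquad(z\in\mathbb R).
\end{equation}
Denote by a bar the Gaussian conditional expectation given \(f(g)\). Then \(\|\Pi q\|^2=\E[(\overline{qr})^2/\bar r]\), with \(0/0=0\). For \(q=q_1,q_2\) the integrand is at most \(\overline{q^2r}\), which is bounded in \(L^2\).

For \(q=q_2\), the integrand converges in probability to \(\frac12\E(g^2-1\mid f(g))^2\). This proves \(\lambda\to\lambda_2(f)\). If \(\lambda_1(f)=0\), then \(\overline{gr}=\overline{g(r-1)}\), so the event \(\{\bar r\ge1/2\}\) contributes \(O(d^{-2})\) to \(\|\Pi q_1\|^2\). Its complement has probability \(O(d^{-2})\), and contributes \(O(1/d)\) by the Cauchy--Schwarz inequality.

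Finally, let \(I=[-\log d,\log d]\). Both product measures give \(I^k\) probability \(1-o(1)\). By~\eqref{ratio} and the identity \(r^{-1}=2-r+(r-1)^2/r\), both \(\E[r^2\bm 1_I]\) and \(\E[r^{-1}\bm 1_I]\) are at most \(1+Cd^{-2}\). So on \(I^k\) the likelihood ratios in both directions have bounded second moments, which implies mutual contiguity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Mutual contiguity is transitive, and it is preserved when the same Markov kernel is applied to both laws. So (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:marg}.

For (ii), write \((WX)_{ij}/\sqrt d=\varrho_i\varrho_j'Z_{ij}\), where the rescaled norms \(\varrho_i,\varrho_j'\) are independent of \(Z\), and apply (i) to \(|Z|\).

The statements in (iii) hold for i.i.d.\ centred entries of unit variance by~\cite{TV} and, in the sub-Gaussian case, by~\cite{RV1,RV2}. They transfer by (i).

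For (iv) we may assume \(n\le m\) by symmetry. If \(nm/d^2\to0\), then \(n/d\to0\) and Theorem~\ref{thm:main} applies with \(\tau=0\). If \(nm/d^2\to\infty\), then \(m/d\to\infty\). For any \(\tau>0\), the matrix eventually has a submatrix with \(n'=\min(n,\lfloor d/3\rfloor)\) rows and \(\lfloor\tau d^2/n'\rfloor\) columns. Hence \(\liminf\TV(\sP,\sQ)\ge2\Phi(\tau\lambda_2(f)^2/2)-1\), and we let \(\tau\to\infty\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
The first layer is covered by Corollary~\ref{cor}(i). Suppose that \(Y^{(l)}\) is mutually contiguous with a matrix \(X'\) having i.i.d.\ entries of law \(\nu_f\). The next layer acts as a Markov kernel, so \(Y^{(l+1)}\) is mutually contiguous with \(f(Z(W^{(l)},X'))\). Corollary~\ref{cor}(i), with data law \(\nu_f\), completes the induction. In the Gaussian case we may transpose the model at each step.
\end{proof}

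\section{Concentration inequalities}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:high}]
Let \(h_2(t)=(t^2-1)/\sqrt2\) and \(\Psi(z)=\sum_{|S|=s}t_S\prod_{i\in S}h_2(z_i)\). Its Gaussian \(L^2\) norm is \(\|t\|=(\sum t_S^2)^{1/2}\). Integrating out the length of the Gaussian row \(W_i\) gives
\[
q_2(\sqrt d\ip{w_i}x)=\sqrt{\tfrac{d+2}{d-1}}\;\E[h_2(\ip{W_i}x)\mid w_i].
\]
Since \(p\) is even, Jensen's inequality yields
\[
\E\Bigl(\sum_St_Sc_S\Bigr)^p\le2^{sp}\,\E_W\bigl(\E_x\Psi(Wx)\bigr)^p=2^{sp}\,\E_{x_1,\dots,x_p}J(\Delta).
\]
Here \(\Delta\) is as in Lemma~\ref{lem:data}(d), and \(J(\Delta)=\E\prod_{a\le p}\Psi(z^a)\) for centred jointly Gaussian vectors \(z^1,\dots,z^p\in\mathbb R^n\) with covariance \((I+\Delta)\otimes I_n\).

In Wick's formula for a product of Hermite polynomials, no pair lies within one factor. So \(J\) is a homogeneous polynomial of degree \(sp\) in the off-diagonal entries of \(\Delta\), and
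\[
J(\Delta)=\|\Delta\|^{sp}J(\Delta/\|\Delta\|).
\]
The matrix \(I+\Delta/\|\Delta\|\) has unit diagonal and lies between \(0\) and \(2I\). We now use the Gaussian Brascamp--Lieb inequality in the form of~\cite[Theorem~1(i)]{CDP}: if \(z^1,\dots,z^p\) are jointly Gaussian standard vectors whose joint covariance is at most \(2I\), then \(\E\prod_a|\Psi_a(z^a)|\le\prod_a\|\Psi_a\|_2\). It gives \(|J(\Delta)|\le\|\Delta\|^{sp}\|t\|^p\). Lemma~\ref{lem:data}(d) with \(k=sp\) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Constants may depend on \(s\) and \(K\). Let \(\mathcal F_i\) be generated by \((w_k,w_k')_{k\le i}\), and define
\[
\delta_i=(c_S)_{|S|=s,\,\max S=i},\qquad\Gamma_i=\E_{w_i}\delta_i\delta_i^*,\qquad D_i=\ip{\delta_i}{\delta_i'} .
\]
Then \(R_s=\sum_iD_i\) is a sum of martingale differences, with conditional variances
\[
V_i=\E[D_i^2\mid\mathcal F_{i-1}]=\Tr\Gamma_i\Gamma_i'\le\|\Gamma_i\|_\HS\|\Gamma_i'\|_\HS .
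\]

\emph{Step 1: two expectations.} We claim that
\begin{equation}\label{twoexp}
\E|\delta_i|^2\le C\mu,\qquad\E\|\Gamma_i\|_\HS^2\le C\mu^2/n .
\end{equation}
The first bound holds because \(\E|\delta_i|^2\le n^{s-1}\E P_2(\rho)^s\le Cn^{s-1}d^{-s}\), with \(s\ge2\) and \(n\le d\).

The entries of \(\Gamma_i\) are indexed by sets \(A,A'\subset\{1,\dots,i-1\}\) of size \(s-1\). Put \(r=|A\cap A'|\) and \(p_{jk}=P_2(\ip{x_j}{x_k})\). By~\eqref{FH},
\[
\E\,\Gamma_i(A,A')^2=\E\bigl[p_{12}p_{34}(p_{13}p_{24})^{s-1-r}\Theta^r\bigr],\qquad
\Theta=\E_w\prod_{j=1}^4q_2(\sqrt d\ip w{x_j}).
\]
If \(r=0\), this equals \(\Tr(\mathcal K\mathcal K_s\mathcal K\mathcal K_s)\), where \(\mathcal K_s\) has kernel \(P_2^{s-1}\). It is at most \(\|\mathcal K\|^2\|\mathcal K_s\|_\HS^2\le Cd^{-2s-2}\). There are at most \(n^{2s-2}\) such pairs, so they contribute \(O(d^{-4})\).

For \(r\ge1\) we bound \(\Theta\). Let \(M_j=x_jx_j^*-I/d\) and \(\bar\varepsilon=d^{-1/2}+\max_{j\ne k}|\ip{x_j}{x_k}|\). By homogeneity, \(\Theta\) is a bounded multiple of \(\E\prod_j\ip G{M_jG}\), with \(G\) a standard Gaussian vector. The \(M_j\) are traceless. By Wick's formula, this expectation is thus a linear combination of terms \(\Tr M_1M_2\,\Tr M_3M_4\) and \(\Tr M_1M_2M_3M_4\), up to permutations of the indices. Expanding the \(M_j\) gives \(\Tr M_1M_2=O(\bar\varepsilon^2)\) and
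\[
\Tr M_1M_2M_3M_4=O(\bar\varepsilon^4+\bar\varepsilon^3d^{-1}+\bar\varepsilon^2d^{-2}+d^{-3}).
\]
So \(\Theta=O(\bar\varepsilon^4)\), and \(\E\,\Gamma_i(A,A')^2\le C\,\E\bar\varepsilon^{4s}\le Cd^{-2s}\). There are \(O(n^{2s-3})\) intersecting pairs, so they contribute \(O(nd^{-4})=O(\mu^2/n)\). This proves~\eqref{twoexp}.

\emph{Step 2: the good set.} Let \(\cG\) be the set on which
\[
\max_i|\delta_i|^2\le\mu n^{1/10},\qquad\max_i\|\Gamma_i\|_\HS^2\le\mu^2n^{-1/2},\qquad\sum_i\|\Gamma_i\|_\HS^2\le M\mu^2 .
\]
Both \(|\delta_i|^2\) and \(\|\Gamma_i\|_\HS^2\) are non-negative polynomials of bounded degree. By~\eqref{twoexp}, \eqref{hyper} and a union bound, the first two conditions hold with probability \(1-o(1)\). By Markov's inequality, the third holds with probability at least \(1-\eta/2\) for a large constant \(M\).

\emph{Step 3: a supermartingale.} Let \(\xi_i=K\min(D_i/\mu,n^{1/10})\), and let \(E_i\in\mathcal F_{i-1}\) be the event \(\{V_i\le\mu^2n^{-1/2}\}\). We work on \(E_i\), conditionally on \(\mathcal F_{i-1}\). Then \(D_i\) is a polynomial of degree four in \((w_i,w_i')\), with \(L^2\) norm at most \(\mu n^{-1/4}\). By~\eqref{hyper} with \(p=n^{1/8}/e\), the event \(\{|D_i|>\mu\}\) has probability at most \(e^{-cn^{1/8}}\). Hence
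\[
\E[e^{2(\xi_i)_+}\mid\mathcal F_{i-1}]\le e^{2K}+e^{2Kn^{1/10}-cn^{1/8}}\le C .
\]
We have \(e^\xi\le1+\xi+\xi^2e^{\xi_+}\) and \(\E[\xi_i\mid\mathcal F_{i-1}]\le0\). The Cauchy--Schwarz inequality and~\eqref{hyper} with \(p=4\) then give
\[
\E[e^{\xi_i}\mid\mathcal F_{i-1}]\le1+C_3V_i/\mu^2\qquad\text{on }E_i .
\]
Therefore \(\E\exp\sum_i\bm 1_{E_i}(\xi_i-C_3V_i/\mu^2)\le1\).

If \(W,W'\in\cG\), then all \(E_i\) occur and \(\sum_iV_i\le M\mu^2\). Moreover \(|D_i|\le|\delta_i||\delta_i'|\le\mu n^{1/10}\), so that \(\xi_i=KD_i/\mu\). It follows that \(\E_\cG e^{KR_s/\mu}\le e^{C_3M}\). The same argument applies to \(-R_s\), and the lemma follows.
\end{proof}

\end{document}
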